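\documentclass[12pt]{article}

\usepackage[sf,bf,small,raggedright]{titlesec}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\title{Local optima of the Sherrington--Kirkpatrick model:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Addario-Berry, Devroye, Lugosi and Oliveira found the growth rate of the
expected number of local optima in the Sherrington--Kirkpatrick model with
Gaussian couplings and no external field. They also showed that the energy of
a fixed configuration, conditioned to be locally optimal, is concentrated. We
derive both statements, with sharper error terms, from two quadratic bounds on
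a function of one variable and a shift of the couplings.
\end{abstract}

\section{The Hamiltonian and its local optima}

Take independent standard normal random variables $W_{ij}$, $1\le i<j\le n$,
and put $W_{ji}=W_{ij}$. The \emph{Sherrington--Kirkpatrick Hamiltonian}
\cite{SK} assigns to each \emph{configuration} $\sigma\in\{-1,+1\}^n$ the
\emph{energy}
\[
  H(\sigma):=\sum_{1\le i<j\le n}\sigma_i\sigma_jW_{ij}.
\]
Write $\sigma^{(i)}$ for $\sigma$ with the sign of its $i$-th coordinate
reversed. The configuration $\sigma$ is \emph{locally optimal} when
\[
  H(\sigma^{(i)})\ge H(\sigma)\qquad\text{for all } i\in[n].
\]

The global minimum of $H$ is governed by the formula of Parisi \cite{Parisi},
proved by Talagrand \cite{Talagrand}. Counting local optima in expectation is
a much easier problem. Tanaka and Edwards \cite{TE}, Bray and Moore \cite{BM}
and De Dominicis, Gabay, Garel and Orland \cite{DGGO} calculated in 1980 that
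the expected number grows roughly like $e^{0.199n}$. Addario-Berry, Devroye,
Lugosi and Oliveira \cite{ADLO} proved this, along with a concentration
inequality for $H(\sigma)$ given that $\sigma$ is locally optimal. This note
contains a short, self-contained proof of both parts of their theorem.

\subsection{Results}

We define the constants as in \cite{ADLO}. With $\Phi$ the standard normal
distribution function, set $\phi(\lambda):=\log(2\Phi(\lambda))$ for
$\lambda\in\R$. For $x\ge\sqrt{2/\pi}$, set
\[
  \mu^*(x):=\sup_{\lambda\ge0}
     \Big(\lambda x-\frac{\lambda^2}{2}-\phi(\lambda)\Big),
  \qquad
  R(x):=\frac{x^2}{4}-\mu^*(x).
\]
These are finite, since $\phi\ge0$ on $[0,\infty)$. By Lemma~\ref{lem:psi}
below, $R$ has a unique maximizer $v^*$. We write $\alpha^*:=R(v^*)$.

\begin{theorem}\label{thm:main}
For every $n\ge3$ and every $\sigma\in\{-1,+1\}^n$,
\begin{equation}\label{eq:main1}
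  \frac25\,e^{n\alpha^*}
  \le 2^n\,\PROB\{\sigma\text{ is locally optimal}\}
  \le 8\,e^{n\alpha^*},
\end{equation}
and for every $\epsilon>0$,
\begin{equation}\label{eq:main2}
  \PROB\left\{\Big|n^{-3/2}H(\sigma)+\frac{v^*}{2}\Big|\le\epsilon
  \;\middle|\;\sigma\text{ is locally optimal}\right\}
  \ge 1-50\,e^{-\epsilon^2n}.
\end{equation}
\end{theorem}

This contains Theorem~1 of \cite{ADLO}. Indeed, \eqref{eq:main1} gives
\[
  \lim_{n\to\infty}\frac1n\log\PROB\{\sigma\text{ is locally optimal}\}
  =\alpha^*-\log2
\]
for any choice of $\sigma=\sigma(n)$. Since $50<e^4$, inequality
\eqref{eq:main2} gives their lower bound $1-\exp(L\sqrt n-\epsilon^2n)$ with
$L=4$, for all $n\ge3$ and without requiring $\epsilon$ to be small.
Numerically, $\alpha^*\approx0.199$ and $v^*/2\approx0.506$; these values play
no role in the proof.

\subsection{Earlier proofs and related work}

The proof in \cite{ADLO} expresses the probabilities above through
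$\exp(\|N\|_1^2/(4(n-1)))$, where $N$ is a standard normal vector in $\R^n$.
It then needs a quantitative Cram\'er theorem for $\|N\|_1$, a numerical
bound on $\phi''$, and Laplace-type estimates on either side of $v^*$.

The closest work to ours, and the simplest treatment we know of, is by McKenna
and Wu \cite{MW}. They condition on a Gaussian variable shared by all the
local fields, which leads to the one-dimensional formula \eqref{eq:mixture}
below. From it they obtain the exponent, in the form
$\max_x(\phi(x)-x^2/2)$, by a version of Varadhan's lemma. Their method covers
many other models. To handle the energy they extend it in their Theorem~6.1,
whose proof fills a separate appendix. That theorem gives the limiting
exponent of the expected number of local optima below a prescribed energy
level, for pure $p$-spin models.

We also start from \eqref{eq:mixture}, and we claim no novelty for this
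formula or for the resulting expression for $\alpha^*$. The simplification is
in what follows. We replace $\phi$ by a single tangent line, which bounds
\eqref{eq:mixture} for all thresholds and all $n\ge3$ at once. Weighting by
$e^{-sH(\sigma)}$ only moves the threshold, so the same bound controls the
Laplace transform of the energy. Both tails in \eqref{eq:main2} then follow
from Markov's inequality. Thus no large deviation principle is used, and the
energy needs no asymptotic analysis of its own.

The individual ingredients are standard. The representation of equicorrelated
normal variables goes back at least to Dunnett and Sobel \cite{DS}, and
Riordan and Selby \cite{RS} analyzed the same Gaussian model in their work on
the maximum degree of a random graph. Log-concavity of Gaussian probabilities
is used in related moment computations in \cite{GL,MSS}. The shift in
Section~\ref{sec:energy} is the finite-dimensional Cameron--Martin formula,
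and exponentially weighted counts of metastable states are familiar in physics
\cite{DGGO}.

\section{The probability that all local fields exceed a threshold}
\label{sec:fields}

From now on $n\ge3$ and $\sigma$ are fixed, and $A$ is the event that $\sigma$
is locally optimal. Put $J_{ij}:=-\sigma_i\sigma_jW_{ij}$. For $i<j$ these are
again independent standard normal variables, and
$-H(\sigma)=\sum_{i<j}J_{ij}$. The \emph{local fields} are
\[
  Z_i:=\frac{H(\sigma^{(i)})-H(\sigma)}{2}=\sum_{j\ne i}J_{ij}
  \qquad(i\in[n]).
\]
In this section we estimate
\[
  p(h):=2^n\,\PROB\{Z_i+h\ge0\text{ for all }i\in[n]\}\qquad(h\in\R).
\]
Note that $p(0)=2^n\,\PROB\{A\}$.

The vector $(Z_i)_{i\in[n]}$ is centered normal, with variances $n-1$ and
covariances $1$. So is the vector $(\sqrt{n-2}\,(N_i+G))_{i\in[n]}$, where
$N_1,\dots,N_n,G$ are independent centered normal variables, the $N_i$ of
variance $1$ and $G$ of variance $1/(n-2)$. The two vectors therefore have the
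same law, and conditioning on $G$ gives
\begin{equation}\label{eq:mixture}
  p(h)=\EXP\exp\left(n\,\phi\Big(G+\frac{h}{\sqrt{n-2}}\Big)\right).
\end{equation}

All that we need to know about $\phi$ is in the next lemma, which is proved in
Section~\ref{sec:aux}.

\begin{lemma}\label{lem:psi}
The function $\psi(x):=\phi(x)-x^2/2$ has a unique maximizer $t$ on $\R$, and
$0<t<\sqrt{2/\pi}<2t$. The unique maximizer of $R$ is $v^*=2t$, and
$\alpha^*=\psi(t)$. For all $x\in\R$,
\begin{equation}\label{eq:parabolas}
  \psi(t)-(x-t)^2\le\psi(x)\le\psi(t)-\frac{(x-t)^2}{2}.
\end{equation}
\end{lemma}

The density of $G$ at $x$ is at least $\sqrt{(n-2)/(2\pi)}\,e^{-nx^2/2}$. By
\eqref{eq:mixture} and the left inequality in \eqref{eq:parabolas},
\[
  p(0)\ge\sqrt{\frac{n-2}{2\pi}}\int_\R e^{n\psi(x)}\,dx
  \ge\sqrt{\frac{n-2}{2\pi}}\int_\R e^{n\alpha^*-n(x-t)^2}\,dx
  =\sqrt{\frac{n-2}{2n}}\;e^{n\alpha^*}.
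\]
The right inequality in \eqref{eq:parabolas} is the tangent line bound
$\phi(x)\le\alpha^*-t^2/2+tx$. Inserting it in \eqref{eq:mixture} and using
$\EXP e^{ntG}=\exp\big(n^2t^2/(2(n-2))\big)$, we get
\[
  p(h)\le\exp\left(n\alpha^*-\frac{nt^2}{2}+\frac{nth}{\sqrt{n-2}}\right)
         \EXP e^{ntG}
  =\exp\left(n\alpha^*+\frac{nth}{\sqrt{n-2}}+\frac{nt^2}{n-2}\right).
\]
For $n\ge3$ we have $\sqrt{(n-2)/(2n)}\ge1/\sqrt6>2/5$ and
$nt^2/(n-2)\le3t^2<6/\pi<2$. This proves the following.

\begin{proposition}\label{prop:fields}
For all $n\ge3$ and $h\in\R$,
\[
  p(0)\ge\frac25\,e^{n\alpha^*}
  \qquad\text{and}\qquad
  p(h)\le\exp\left(n\alpha^*+\frac{nth}{\sqrt{n-2}}+2\right).
\]
\end{proposition}

\section{The energy of a local optimum}\label{sec:energy}

Let $s\in\R$. Multiplying the joint density of $(J_{ij})_{i<j}$ by
\[
  \prod_{i<j}e^{sJ_{ij}-s^2/2}=e^{-sH(\sigma)-s^2n(n-1)/4}
\]
turns it into the density of $(J_{ij}+s)_{i<j}$. This shift adds $(n-1)s$ to
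every local field, so
\begin{equation}\label{eq:shift}
  \EXP\big[e^{-sH(\sigma)}\,\big|\,A\big]
  =\frac{\EXP\big[e^{-sH(\sigma)}\one_A\big]}{\PROB\{A\}}
  =e^{s^2n(n-1)/4}\;\frac{p((n-1)s)}{p(0)}.
\end{equation}

Write $X:=-n^{-3/2}H(\sigma)$ and $\kappa:=(n-1)/\sqrt{n(n-2)}$. For
$\theta\in\R$, choose $s=2\theta/\sqrt n$, so that $-sH(\sigma)=2n\theta X$.
Then \eqref{eq:shift} and Proposition~\ref{prop:fields} give
\[
  \EXP\big[e^{2n\theta(X-t)}\,\big|\,A\big]
  \le\frac52\exp\big((n-1)\theta^2+2n(\kappa-1)t\theta+2\big).
\]
Now $0<t<1$ and $0\le2n(\kappa-1)\le n(\kappa^2-1)=1/(n-2)\le1$. The exponent
on the right is therefore at most
\[
  n\theta^2-\theta^2+|\theta|+2\le n\theta^2+\frac94 .
\]
As $\frac52e^{9/4}<25$, we have the following sub-Gaussian bound.

\begin{proposition}\label{prop:energy}
For all $n\ge3$ and $\theta\in\R$,
\[
  \EXP\big[e^{2n\theta(X-t)}\,\big|\,A\big]\le25\,e^{n\theta^2}.
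\]
\end{proposition}

\section{Proof of Theorem \ref{thm:main}}

Since $e^2<8$, the bounds \eqref{eq:main1} follow from
Proposition~\ref{prop:fields} with $h=0$. Next, Markov's inequality and
Proposition~\ref{prop:energy} with $\theta=\pm\epsilon$ show that, for either
sign,
\[
  \PROB\{\pm(X-t)>\epsilon\mid A\}
  \le e^{-2n\epsilon^2}\cdot25\,e^{n\epsilon^2}=25\,e^{-n\epsilon^2}.
\]
Because $t=v^*/2$, we have $|X-t|=|n^{-3/2}H(\sigma)+v^*/2|$. Adding the two
tail bounds gives \eqref{eq:main2}. \qed

\section{The auxiliary lemma}\label{sec:aux}

\begin{proof}[Proof of Lemma \ref{lem:psi}]
Completing the square shows that, for all $x\in\R$,
\[
  \frac{x^2}{2}+\phi(x)
  =\log\left(\sqrt{\frac2\pi}\int_0^\infty e^{xu-u^2/2}\,du\right).
\]
Differentiating under the integral sign, we see that $x+\phi'(x)$ and
$1+\phi''(x)$ are the mean and the variance of the probability density on
$(0,\infty)$ proportional to $e^{xu-u^2/2}$. Hence both are positive. Also
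$\phi'=\Phi'/\Phi>0$ and $\Phi''(x)=-x\Phi'(x)$, so
\[
  \phi''(x)=-\phi'(x)\,\big(x+\phi'(x)\big)<0.
\]
Thus $-1<\phi''<0$, that is, $-2<\psi''<-1$ on $\R$. Since
$\psi'(0)=\sqrt{2/\pi}$, it follows that $\psi'$ has exactly one zero $t$, and
that $0<t<\sqrt{2/\pi}<2t$. Taylor's formula at $t$ gives
\eqref{eq:parabolas}, and in particular $t$ is the unique maximizer of $\psi$.

Finally, the definition of $R$ can be rewritten as
\[
  R(x)=\inf_{\lambda\ge0}
   \left(\psi(\lambda)+\Big(\lambda-\frac x2\Big)^2\right).
\]
The choice $\lambda=x/2$ gives $R(x)\le\psi(x/2)\le\psi(t)$, and the last
inequality is strict unless $x=2t$. The point $2t$ lies in the domain of $R$,
and the left inequality in \eqref{eq:parabolas} gives $R(2t)\ge\psi(t)$. So
$2t$ is the unique maximizer of $R$, and the maximum equals $\psi(t)$.
\end{proof}

\end{document}
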